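# A sharp threshold for the equivalence of the Dantzig selector and lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** James, Radchenko and Lv proved that the lasso and Dantzig selector coincide when the columns selected by the lasso satisfy two inequalities. We replace this data-dependent condition, for Gaussian designs, by a sharp condition on the number of selected variables. For any coefficient vector, noise level and tuning parameter, the two estimates are identical with probability tending to 1 when the lasso selects at most $(1-\alpha)n/(2\log p)$ variables, for any fixed $\alpha>0$. The constant 2 cannot be reduced. When $p$ is proportional to $n$ there is a phase transition for every signal: just above the threshold, the estimates differ with probability tending to 1. We also show that the coefficient paths coincide up to a model size of order $n/\log(np)$, whereas arguments based on pairwise correlations stop at order $\sqrt{n/\log p}$.

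*Keywords*: Dantzig selector; DASSO; Gaussian design; Lasso; Phase transition

## 1. Introduction

Suppose that $n$ responses are generated from an $n\times p$ design $X=(x_1,\ldots,x_p)$ according to

$$Y=X\beta+\varepsilon. \tag{1}$$

Two widely used estimators of $\beta$ rely on the $L_1$-norm. The Dantzig selector (Candes and Tao, 2007) solves

$$\min\|\tilde\beta\|_1\quad\text{subject to }\|X^{\mathrm T}(Y-X\tilde\beta)\|_\infty\le\lambda, \tag{2}$$

and the lasso (Tibshirani, 1996) is

$$\hat\beta_{\mathrm L}(\lambda)=\arg\min_{\tilde\beta}\big(\tfrac12\|Y-X\tilde\beta\|^2+\lambda\|\tilde\beta\|_1\big). \tag{3}$$

James *et al.* (2009) introduced the DASSO algorithm for the path of problem (2) and gave a criterion for the two estimates to be equal. Let $X_{\mathrm L}$ contain the columns selected by the lasso, each multiplied by the sign of its coefficient. Their theorem 2 says that, if $X_{\mathrm L}$ has full rank, the lasso solves problem (2) whenever

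$$u=(X_{\mathrm L}^{\mathrm T}X_{\mathrm L})^{-1}\mathbf 1\ge0\quad\text{and}\quad\|X^{\mathrm T}X_{\mathrm L}u\|_\infty\le1. \tag{4}$$

By their theorem 4, this condition is also necessary when no unselected constraint is active. It can be checked after fitting, but it does not tell us beforehand how far along the path the methods will agree.

Existing guarantees of that kind are restrictive. James *et al.* (2009) covered equicorrelated designs and the case $p=2$. Meinshausen *et al.* (2007) required $(X^{\mathrm T}X)^{-1}$ to be diagonally dominant, which excludes $p>n$. Asif and Romberg (2010) gave further conditions under which the two homotopies coincide. For a Gaussian design, bounds on pairwise correlations verify condition (4) for models of size at most a multiple of $\sqrt{n/\log p}$. This is also the range in which Su (2018) proved that the lasso drops no variable. Bickel *et al.* (2009) handled larger models, but their equivalence is approximate.

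The larger scale $n/(2\log p)$ appears in the support recovery threshold of Wainwright (2009) and in the noiseless experiments of Donoho and Tsaig (2008). Support recovery arguments work with the true support, which is independent of $X$. In general the lasso misses some variables and wrongly includes others, so the columns in condition (4) are chosen by the data. This dependence is the main difficulty.

We obtain two results for Gaussian designs, with no assumption on $\beta$. The first establishes exact equality up to $n/(2\log p)$ selected variables, with the best possible constant, and disagreement just beyond $n/(2\log n)$. The second gives equality simultaneously for all tuning parameters, up to a model size of order $n/\log(np)$.

The simulations of James *et al.* (2009) provide an illustration, although their sample sizes are small. With $n=200$ and $p=50$ the lasso selected about seven variables, well below $n/(2\log p)\approx26$, and the methods never differed at the theoretical tuning parameter. With $n=50$ and $p=200$ it selected about nine, above $n/(2\log n)\approx6$, and they differed on roughly a quarter of the data sets.

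Section 2 treats a single tuning parameter, and Section 3 treats the coefficient paths. Section 4 discusses what remains open. All proofs are in the appendices.

## 2. The Dantzig selector *versus* the lasso

We state the threshold in Section 2.1, show that its constants are optimal in Section 2.2 and outline the argument in Section 2.3.

Throughout, $X$ has independent $N(0,1)$ entries, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. Limits are taken as $n\to\infty$, with $p\to\infty$ and $\log p=o(n)$. The non-random quantities $\beta$, $\sigma$ and $\lambda$ may depend on $n$ in any way, so the results are uniform in them.

### 2.1. Conditions for equivalence

Let $k(\lambda)$ be the number of non-zero lasso coefficients. The methods *agree* at $\lambda$ if $\hat\beta_{\mathrm L}(\lambda)$ is the unique solution of problem (2). They *differ* if it is not a solution. Call a sequence $K\to\infty$ *admissible* if $K=o(n)$ and $K\log(2+p/K)=O(n)$.

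**Theorem 1.** Fix $\alpha\in(0,1)$. For any $\beta$, $\sigma>0$ and $\lambda>0$, the following statements hold.

(a)
$$P\Big\{k(\lambda)\le\frac{(1-\alpha)n}{2\log p}\text{ and the methods do not agree at }\lambda\Big\}\to0.$$

(b) For every admissible $K$,
$$P\Big\{\frac{(1+\alpha)n}{2\log n}\le k(\lambda)\le K\text{ and the methods do not differ at }\lambda\Big\}\to0.$$

Theorem 1 requires neither sparsity of $\beta$ nor correct selection by the lasso. The two thresholds match whenever $\log p\sim\log n$. If $p=O(n)$, the second requirement for admissibility follows from the first, which gives the next result.

**Corollary 1.** Suppose that $p/n$ is bounded away from 0 and $\infty$. Among fits with $o(n)$ variables, with probability tending to 1, the methods agree if $k(\lambda)\le(1-\alpha)n/(2\log n)$ and differ if $k(\lambda)\ge(1+\alpha)n/(2\log n)$.

### 2.2. Optimality of the thresholds

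When $p$ is much larger than $n$, there is a gap between the two parts of theorem 1. Neither end can be moved without assumptions on the signal.

**Theorem 2.**

(a) Let $p\ge n$ and $\log p=o(\sqrt n)$. There are $\beta$, $\sigma$, $\lambda$ and $k\sim n/(2\log p)$ such that, with probability bounded away from 0, $k(\lambda)=k$ and the methods differ.

(b) Let $\beta=0$ and let $p$ be bounded by a power of $n$. Then theorem 1(a) holds with $\log p$ replaced by $\log n$.

### 2.3. Outline of the argument

We derive an exact joint density for the lasso coefficients and residual correlations, together with the conditional law of the quantities in condition (4). The idea of augmenting the lasso by its subgradient to obtain a density is from Zhou (2014), who worked with a fixed design.

The conditional law shows that variable $j$ can violate condition (4) essentially only if $g_j^2+\gamma^2\ge n/k$. Here $\gamma$ is standard normal and $g_j$ is a standardized error of a debiased lasso coefficient (compare Javanmard and Montanari (2018)). By comparing the density with its translates, we show that $g_j$ has a Gaussian tail at the required scale. Each variable therefore fails with probability at most about $\exp\{-n/(2k)\}$, which leads to the threshold $n/(2\log p)$.

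## 3. The coefficient paths

Section 3.1 gives a result that is simultaneous in $\lambda$. Section 3.2 applies it to sparse signals.

### 3.1. Equivalence along the path

**Theorem 3.** Fix $\alpha\in(0,1)$. For any $\beta$ and $\sigma>0$, with probability tending to 1, the methods agree at every $\lambda>0$ for which

$$k(\lambda)\le\frac{(1-\alpha)n}{2\log(n^4p)},$$

and no variable is dropped from a lasso model of at most this size.

The theorem covers tuning parameters chosen from the data, for example by cross-validation. It also shows that least angle regression (Efron *et al.*, 2004), the lasso and the Dantzig selector share this many initial steps, each of which adds one variable. For responses from model (1), this raises the bound of Su (2018) from order $\sqrt{n/\log p}$ to order $n/\log(np)$.

Under the conditions of theorem 2(a), the order in theorem 3 is optimal, and so is the constant if $\log p/\log n\to\infty$. If instead $p\le(1-\alpha)n/(10\log n)$, the theorem shows that the *entire* paths are identical.

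### 3.2. Transfer of error bounds

Our columns have length about $\sqrt n$, so the tuning parameter of Candes and Tao (2007) becomes $\sigma\sqrt{2n\log p}$.

**Corollary 2.** Let $p\ge n$ and $A>1$. There is a constant $c_A>0$ such that, if $\beta$ has at most $c_An/\log p$ non-zero entries, then with probability tending to 1 the methods agree at every $\lambda\ge A\sigma\sqrt{2n\log p}$.

In this range any high probability bound for one estimator, in any loss, holds for the other with the same constants. This supports the empirical finding of James *et al.* (2009) that the Dantzig selector bounds usually apply to the lasso.

## 4. Discussion

For Gaussian designs, the model size largely determines whether the two estimators are equal. Three questions remain open.

First, the proofs use independent Gaussian entries, so they do not cover correlated designs or columns rescaled to have exactly equal length. Second, we have not removed the factor $n^4$ in theorem 3. For polynomial $p$ we therefore have the sharp constant at a given $\lambda$, but only the sharp order along the path. Third, theorem 1(b) does not cover fits that are larger than every admissible $K$.

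## Appendix A: Preliminaries

Fix an admissible $K$ and consider only models of size $k\le K$. The number $\delta>0$ is small and fixed, and $n$ is large depending on $\delta$. Constants $C$ and those in $O(\cdot)$ do not depend on $\delta$, whereas $\nu>0$ may. All may change from line to line. We write $\bar\Phi$ for the upper normal tail.

Put $x_0=\varepsilon/\sigma$ and $\beta_0=\sigma$. For $S\subset\{1,\ldots,p\}$ define

$$S^c=\{0,\ldots,p\}\setminus S,\qquad \tau=\|\beta_{S^c}\|,\qquad y=\tau^{-1}\sum_{j\in S^c}\beta_jx_j.$$

Given signs $s$ on $S$, let $X_S$ have columns $s_jx_j$. Put $G=X_S^{\mathrm T}X_S$, $u=G^{-1}\mathbf1$ and $w=X_Su$, and let $r_0$ be the least squares residual of $Y$ on $X_S$.

The *candidate fit* for $(S,s,\lambda)$ has coefficients $G^{-1}X_S^{\mathrm T}Y-\lambda u$ on the columns of $X_S$, and residual $r=r_0+\lambda w$. It is the lasso fit if these coefficients are positive and $\|X^{\mathrm T}r\|_\infty\le\lambda$. Almost surely the lasso path is unique, continuous and piecewise linear (Tibshirani, 2013).

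**Lemma 1.** Almost surely, a given $\lambda$ is not a break point, and exactly one variable enters or leaves at each break point. If condition (4) holds on a segment of the path, the methods agree on that segment, including its positive end points. Otherwise they differ in its interior.

*Proof.* An unselected constraint is active only if $x_j^{\mathrm T}r_0=\lambda(\pm1-x_j^{\mathrm T}w)$. Given $X$, any two of the variables $x_j^{\mathrm T}r_0$ have a joint density. This proves the first sentence and shows that no such constraint is active inside a segment.

The rest is the duality argument of James *et al.* (2009). If condition (4) holds, then almost surely $u>0$ and $|x_j^{\mathrm T}w|<1$ for unselected $j$. Every feasible $\tilde\beta$ satisfies

$$\|\tilde\beta\|_1\ge w^{\mathrm T}X\tilde\beta\ge u^{\mathrm T}(X_S^{\mathrm T}Y-\lambda\mathbf1)=\|\hat\beta_{\mathrm L}\|_1.$$

Equality forces $\tilde\beta$ to be supported on $S$ with $X_S^{\mathrm T}(Y-X\tilde\beta)=\lambda\mathbf 1$, so $\tilde\beta=\hat\beta_{\mathrm L}$. Conversely, optimality inside a segment gives multipliers $v\ge0$ such that $X^{\mathrm T}X_Sv$ is a subgradient of the $L_1$-norm at $\hat\beta_{\mathrm L}$. Then $v=u$ and condition (4) holds. ∎

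We use three more facts.

(i) There are $e^{O(n)}$ signed sets of size at most $K$, and each $(X_S,y)$ is a standard Gaussian matrix with $o(n)$ columns. The usual net argument and $\chi^2$ tail bounds give a constant $C_0\ge1$ such that the following event $\mathcal E$ has probability at least $1-e^{-n}$: all singular values of all these matrices lie in $[\sqrt n/C_0,C_0\sqrt n]$.

(ii) Since $\log p=o(n)$, the largest absolute entry of $X^{\mathrm T}X/n-I$ tends to 0 in probability. Hence, for fixed $k_0$, condition (4) holds for all signed sets of size at most $k_0$ with probability tending to 1. We take $k_0$ to be a large multiple of $1/\delta$.

(iii) A *window* is an interval $I=[\lambda_0e^{-|I|},\lambda_0]$, so that $|I|$ denotes logarithmic length. Let $B(\lambda)$ be an event determined by $k(\lambda)$ and by whether condition (4) holds. It is unchanged when $(x_0,X,\lambda)$ is replaced by $(vx_0,vX,v^2\lambda)$. Scaling a set in $\mathbb R^{n(p+1)}$ by $v\le1$ multiplies its Gaussian measure by at least $v^{n(p+1)}$. Therefore

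$$P\{B(\lambda_0)\}\le\frac2{|I|}\int_IP\{B(\lambda)\}\frac{d\lambda}{\lambda}\qquad\text{when }|I|=\frac1{n(p+1)}. \tag{5}$$

For this window, $e^{-\nu n}=o(|I|)$.

## Appendix B: Distribution of the lasso fit

### B.1. An exact density

For a candidate fit $\hat\beta$ with $k=|S|\ge1$, set $R=\|r\|$ and $t=\lambda/R$. Define vectors $h$ and $\zeta$, indexed by $0,\ldots,p$, by

$$(h_j,\zeta_j)=\begin{cases}\big(s_j(\beta_j-\hat\beta_j),\ t\big),&j\in S,\\ \big(\beta_j,\ x_j^{\mathrm T}r/R\big),&j\in S^c.\end{cases}$$

Then $R=\zeta^{\mathrm T}h$. The *state* of the fit is $\omega=(S,s,t,h_S,\zeta_{S^c})$, and it determines $\lambda=tR$. Away from break points, the *lasso states* are those with $t>0$, $R>0$ and

$$h_j<s_j\beta_j\quad(j\in S),\qquad|\zeta_j|<t\quad(j\in S^c,\ j\ne0). \tag{6}$$

Write

$$H=\|h\|,\quad\eta=h_S/\tau,\quad\Lambda=\mathbf1^{\mathrm T}\eta,\quad\kappa=k+\Lambda^2,\quad m=\mathbf1+\Lambda\eta.$$

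Let $\mu(A)=\int P\{\text{the lasso state at }\lambda\text{ lies in }A\}\,d\lambda/\lambda$. Conditioning on $\omega$ refers to the product of $P$ and $d\lambda/\lambda$.

**Lemma 2.** On the lasso states, $\mu$ has density

$$f=f_n=\frac{2^{n/2}\,\Gamma\{(n+1)/2\}}{\sqrt\pi\,(2\pi)^{p/2}(n-k)!}\,\frac Jt\,\frac{R^{n-k-1}}{H^{n+1}}\,e^{-\|\zeta\|^2/2} \tag{7}$$

with respect to $dt\,dh_S\,d\zeta_{S^c}$, where $J=(n-k+kt^2)\tau^2+t^2(\mathbf1^{\mathrm T}h_S)^2$. Given $\omega$, the following representations hold in distribution.

(a) The vector $u$ is a positive multiple of $m\sqrt{Q/\kappa}+\xi$, where

$$\xi=\gamma+\gamma_0\eta-m(\mathbf1^{\mathrm T}\gamma+\gamma_0\Lambda)/\kappa,$$

and $Q\sim\chi^2_{n-k+3}$, $\gamma\sim N(0,I_k)$ and $\gamma_0\sim N(0,1)$ are independent.

(b) For unselected $j$,

$$(1+t^2D)\,x_j^{\mathrm T}w=tD\zeta_j-\beta_j\Lambda/\tau+\sqrt{(1-\beta_j^2/\tau^2)D}\;\gamma_j'. \tag{8}$$

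Here $\gamma_j'\sim N(0,1)$ is independent of $D$, and the law of $\kappa/D$ is a mixture of $\chi^2_{n-k}$ and $\chi^2_{n-k+2}$.

*Proof.* Fix $(S,s,\lambda)$ and ignore inequalities (6), which only restrict the range of $\omega$. The Gram matrix $M$ of $(X_S,y)$ has density

$$\frac{(\det M)^{(n-k-2)/2}e^{-\operatorname{tr}(M)/2}}{2^{n(k+1)/2}\Gamma_{k+1}(n/2)},$$

where $\Gamma_{k+1}$ is the multivariate gamma function. Put $\bar R=R/\tau$. Since $r/\tau=X_S\eta+y$, the blocks of $M$ satisfy

$$M_{11}=G,\qquad M_{12}=(\lambda/\tau)\mathbf1-G\eta,\qquad M_{22}=\bar R^2-\eta^{\mathrm T}G\eta-2\eta^{\mathrm T}M_{12}.$$

Thus $dM=2\bar R\det(G)\,dG\,d\eta\,d\bar R$.

Let $e=r/R$, $Z=X_S-te\mathbf1^{\mathrm T}$ and $W=Z^{\mathrm T}Z=G-t^2\mathbf1\mathbf1^{\mathrm T}$. The new variables range over all positive definite $W$, all $\eta$ and all $\bar R>0$. We have $y=ze-Z\eta$ with $z=\bar R-t\Lambda$. With $\Omega=I+\eta\eta^{\mathrm T}$ and $D=\mathbf1^{\mathrm T}W^{-1}\mathbf1$,

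$$\det M=\bar R^2\det W,\quad\det G=(1+t^2D)\det W,\quad\operatorname{tr}M=kt^2+z^2+\operatorname{tr}(W\Omega).$$

The density of $(W,\eta,\bar R)$ is consequently

$$\frac{2\bar R^{n-k-1}e^{-(kt^2+z^2)/2}}{2^{n(k+1)/2}\Gamma_{k+1}(n/2)}\,(1+t^2D)(\det W)^{(n-k)/2}e^{-\operatorname{tr}(W\Omega)/2}.$$

Conditionally, $W$ therefore has the Wishart law with $n+1$ degrees of freedom and scale $\Omega^{-1}$, reweighted by $1+t^2D$.

Under the unweighted law, $D$ and $W^{-1}\mathbf1/D$ are independent, with

$$\kappa/D\sim\chi^2_{n-k+2},\qquad W^{-1}\mathbf1/D\sim m/\kappa+\xi/\sqrt{\kappa Q},\qquad\xi\sim N(0,\Omega-mm^{\mathrm T}/\kappa).$$

After a linear change of coordinates, these are the classical laws of the residual sum of squares and the coefficients when one Gaussian column is regressed on $k-1$ others; see also Okhrin and Schmid (2006). Reweighting affects only $D$ and gives the stated mixture. Since $u=W^{-1}\mathbf1/(1+t^2D)$, part (a) follows.

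The vectors $x_j-\beta_jy/\tau$, $j\in S^c$, are independent of $(X_S,y)$. Their components along $e$ form a standard normal vector in the hyperplane orthogonal to $\beta_{S^c}$, independent of their components along $Zu$. Moreover,

$$w=\frac{tD}{1+t^2D}\,e+Zu,\qquad\|Zu\|=\frac{\sqrt D}{1+t^2D},\qquad y^{\mathrm T}Zu=-\frac{\Lambda}{1+t^2D}.$$

These identities give part (b).

Finally, integrate out $W$. The Wishart integral is $2^{(n+1)k/2}\Gamma_k\{(n+1)/2\}(\tau/H)^{n+1}$, and the mean weight is $1+t^2\kappa/(n-k)=J/\{(n-k)\tau^2\}$. At fixed $(\eta,\bar R)$ we have $d\lambda/\lambda=dt/t$. Changing from $(\eta,\bar R)$ to $(h_S,z)$, including the other $p-k$ components of $\zeta_{S^c}$ and using the gamma duplication formula gives equation (7). ∎

Call a state *$j$-relaxed* if it satisfies all the requirements for a lasso state except possibly the inequality for index $j$ in (6).

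**Lemma 3.** Fix $j\ge1$, a real number $\Delta$ and a window $I$. The integral of $f$ over the $j$-relaxed states with $|\Delta|\le R/2$ and $t(R-\Delta)\in I$ is at most $5|I|$.

*Proof.* Treat separately the three cases $j\notin S$, $s_j=1$ and $s_j=-1$. Let $\mathcal P$ be the polyhedron $\{v:|x_i^{\mathrm T}v|\le1\text{ for }1\le i\le p,\ i\ne j\}$, with the extra constraint $x_j^{\mathrm T}v=s_j$ in the last two cases.

If a candidate has a $j$-relaxed state, its residual is the projection of $Y$ on $\lambda\mathcal P$, and this residual determines $(S,s)$. By the proof of lemma 2, the integral is therefore at most the expected logarithmic length of the set of $\lambda$ at which the projection meets the two conditions.

The projection is continuous in $\lambda$ and piecewise of the form $r_0+\lambda w$ with $r_0\perp w$. Hence $\log R$ and $\log t$ have non-negative derivatives with respect to $\log\lambda$, and these sum to 1. On the interval where $R\ge2|\Delta|$, the derivative of $\log\{t(R-\Delta)\}$ is at least $2/3$. Each case thus contributes at most $3|I|/2$. ∎

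### B.2. Regular states

Define

$$\ell=\sqrt{\frac nk},\quad a=\frac t\ell,\quad b=\frac{\mathbf1^{\mathrm T}h_S}{H\sqrt k},\quad c=\frac{\tau^2}{H^2},\quad\rho=\frac R{H\sqrt n},\quad g_j=\zeta_j-\frac{\sqrt n\,h_j}H.$$

The Cauchy–Schwarz inequality gives $b^2+c\le1$. On $\mathcal E$ we have $a\le C_0$ and $\rho\le C_0$. Call a lasso state *regular* if

$$a\le C_0,\qquad|\rho-1|\le\delta,\qquad ab+c\ge1-\delta. \tag{9}$$

The relation $\rho\approx1$ is familiar from lasso risk estimation (Miolane and Montanari, 2021). We need an exponential bound for all of (9).

**Lemma 4.** If $|I|\le1$, then $\mu(\lambda\in I,\ a\le C_0,\ \omega\text{ not regular})\le e^{-\nu n}$.

*Proof.* Neither the set of lasso states nor the function $\lambda=tR$ depends on $n$. Hence $f_{n'}$ has integral at most 1 over $\{\lambda\in I\}$ for other sample sizes $n'$ as well. For fixed $v>0$ and $n'=\lfloor vn\rfloor$, Stirling's formula and $k=o(n)$ give

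$$\log(f_{n'}/f_n)=(n'-n)\log\rho-\tfrac n2(v\log v-v+1)+o(n).$$

Put $\delta'=\delta/(4C_0)$. Take $v=(1+\delta')^2$ on $\{\rho\ge1+\delta'\}$ and $v=(1-\delta')^2$ on $\{\rho\le1-\delta'\}$. In each case the right-hand side is at least $n(v-1-\log v)/2+o(n)$. Both sets therefore have exponentially small measure.

The remaining irregular states satisfy $|\rho-1|<\delta'$ and $ab/\rho\le1-c-\delta/2$. Put $d=\delta/4$. Replace $h_S$ by $(1-d)h_S$ and each $s_j$ by the sign of $\beta_j$, taking $+1$ if $\beta_j=0$. Since $h_j<|\beta_j|$ implies $(1-d)h_j<|\beta_j|$, the image is a lasso state. The map is at most $2^k$ to one and has Jacobian $(1-d)^k$. With primes denoting new values,

$$R'/R=1-d\,ab/\rho,\qquad H'^2/H^2=1-(2d-d^2)(1-c),\qquad J'\ge(1-d)^2J.$$

It follows that

$$\log(R'/R)-\log(H'/H)\ge d\delta/2-3d^2/2=\delta^2/32,$$

so $f'/f\ge\exp\{n\delta^2/32-o(n)\}$. The new values of $\lambda$ lie in a window of bounded length, which has bounded measure. Since $k=o(n)$, the lemma follows. ∎

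### B.3. Moving one coordinate

Divide the sizes $k>k_0$ into *blocks* $k_1/2<k\le k_1$, where $k_1=K,K/2,\ldots$. Put $\ell_1=\sqrt{n/k_1}$, so that $\ell_1\le\ell<\sqrt2\,\ell_1$. Because $\ell_1^2\ge n/K\to\infty$, constant factors and powers of $\ell_1$ can be absorbed into $\exp(C\delta\ell_1^2)$.

**Lemma 5.** Let $|I|\le\delta$, and let $\mathcal R$ be the set of regular states in one block with $\lambda\in I$.

(a) Let $\omega\in\mathcal R$, $j\in S$ and $|\theta|\le3C_0\ell_1$. Adding $\theta\lambda_0/(nt)$ to $h_j$ increases $R$ by the constant $\Delta=\theta\lambda_0/n$, where $|\Delta|\le R'/2$, and

$$\log(f'/f)\ge\{1+O(\delta)\}\theta g_j-\theta^2/2-C\delta\ell_1^2.$$

(b) For each $j\ge1$ and $0\le v\le\ell_1$,

$$\mu(\mathcal R,\ |g_j|\ge v)\le|I|\exp(-v^2/2+C\delta\ell_1^2).$$

*Proof.* (a) We have $\Delta/R=\{1+O(\delta)\}\theta t/n=O(1/k)$. Hence

$$(n-k-1)\log(R'/R)=\theta t+O(\delta\ell_1^2).$$

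The increment of $h_j$ is $\theta'H/\sqrt n$, where $\theta'=\theta\rho\lambda_0/\lambda=\theta\{1+O(\delta)\}$. Using $\log(1+x)\le x$,

$$(n+1)\log(H'/H)\le(1+1/n)\{\theta'(t-g_j)+\theta'^2/2\}.$$

By (9), $J\ge nH^2(c/2+a^2b^2)\ge R^2/32$. The change in $\sqrt J$ is at most $|\Delta|$, so $J'\ge J/2$. Substitution in equation (7) proves the claim.

(b) Treat the two signs of $g_j$ separately, and take $\theta=\pm v$ with the same sign as $g_j$. If $j\in S$, part (a) gives $\log(f'/f)\ge v^2/2-C\delta\ell_1^2$.

If $j\notin S$, replace $\zeta_j$ by $\zeta_j-\theta$. This leaves $H$ and $J$ unchanged and increases $R$ by the constant $\Delta=-\theta\beta_j=O(R/\sqrt k)$. Also,

$$\frac{R'}R=1+\frac{\theta(g_j-\zeta_j)}{n\rho}\ge1+\frac{\theta^2-\theta\zeta_j}{n\rho}.$$

The last fraction is $O(1/k)$, so $(n-k-1)\log(R'/R)\ge\theta^2-\theta\zeta_j-C\delta\ell_1^2$. The Gaussian factor in equation (7) contributes $\theta\zeta_j-\theta^2/2$. We obtain the same lower bound on $\log(f'/f)$.

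Each of these maps is injective, has unit Jacobian and takes values in a set covered by lemma 3. The bound follows. ∎

## Appendix C: Proof of theorem 1(a)

**Lemma 6.** If $\omega$ satisfies (9), even with $2\delta$ in place of $\delta$, then the conditional probability that condition (4) fails is at most

$$\Psi_0(\omega)=e^{-\nu n}+\sum_{j=1}^p\exp\{C\delta\ell^2-\tfrac12(\ell^2-g_j^2)_+\}.$$

We prove lemma 6 at the end of this appendix. Let $\Psi=\Psi_0$ on regular states and $\Psi=1$ elsewhere. By lemma 5(b),

$$\int_{\mathcal R}e^{-(\ell^2-g_j^2)_+/2}\,d\mu\le e^{-\ell_1^2/2}\Big\{|I|+\int_0^{\ell_1}ve^{v^2/2}\mu(\mathcal R,|g_j|\ge v)\,dv\Big\}\le|I|e^{-(1-C\delta)\ell_1^2/2}.$$

Sum over $j$ and over the blocks, along which $\ell_1^2$ doubles. Together with lemma 4 this gives, for $|I|\le\delta$,

$$\int_{\lambda\in I,\ k_0<k\le K,\ a\le C_0}\Psi\,d\mu\le e^{-\nu n}+|I|\,p\exp\Big\{-\frac{(1-C\delta)n}{2K}\Big\}. \tag{10}$$

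Take $K=(1-\alpha)n/(2\log p)$, which is admissible. By lemma 1 and facts (i)–(iii), the probability in theorem 1(a) is at most

$$o(1)+2p^{1-(1-C\delta)/(1-\alpha)}.$$

This tends to 0 once $C\delta<\alpha$. ∎

### C.1. Proof of lemma 6

Outside an event of conditional probability $e^{-\nu n}$, both $Q/n$ and $\kappa/(nD)$ are within $\delta$ of 1. We show that a violation at index $j$ then implies

$$(1-C\delta)\ell\le|b||g_j|+\sqrt c\,|\tilde\gamma_j|, \tag{11}$$

where $\tilde\gamma_j$ is standard normal given $\omega$. As $b^2+c\le1$, this forces $g_j^2+\tilde\gamma_j^2\ge(1-C\delta)^2\ell^2$. The bound $P(\tilde\gamma_j^2\ge x)\le e^{-x_+/2}$ then proves the lemma.

Suppose first that $j\in S$. In lemma 2(a),

$$\kappa\operatorname{var}(\xi_j)=\kappa(1+\eta_j^2)-m_j^2\le\kappa+k(\eta_j-\Lambda/k)^2\le k(1+\|\eta\|^2)=k/c.$$

Thus $u_j\le0$ implies

$$c\,m_j\le\sqrt c\,|\tilde\gamma_j|\sqrt{k/Q}. \tag{12}$$

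Since $c\,m_j=c+ab-bg_j/\ell$, inequality (11) follows from (9).

Next suppose that $j\notin S$ and $x_j^{\mathrm T}w\ge1$. Equation (8) gives

$$c\sqrt D\,|\gamma_j'|\ge c+c\beta_j\Lambda/\tau+cDt(t-\zeta_j).$$

Put $v=(t-\zeta_j)/\ell\in[0,2a]$. We have $cD=\{1+O(\delta)\}(c+b^2)/\ell^2$ and $c\beta_j\Lambda/\tau=b(a-v-g_j/\ell)$. Hence

$$(1+C\delta)\sqrt c\,|\gamma_j'|/\ell\ge c+ab-bg_j/\ell+v\{a(c+b^2)-b\}-C\delta.$$

It remains to show that $v\{a(c+b^2)-b\}\ge-C\delta$. This is clear if $b\le0$. If $b>0$, the inequality $ab\ge1-c-2\delta$ gives

$$a(c+b^2)-b\ge c(a-b)-2\delta.$$

This suffices if $a\ge b$. If $a<b$, we also use

$$v(b-a)\le2b(b-a)\le2(1-c-ab)\le4\delta.$$

The case $x_j^{\mathrm T}w\le-1$ is the same after reversing the signs of $\zeta_j$, $\beta_j$ and $g_j$. ∎

## Appendix D: Proof of theorem 1(b)

Take the window in (5), and consider sizes $(1+\alpha)n/(2\log n)\le k\le K$. Choose $d>0$ small in terms of $\alpha$, and then $\delta$ small compared with $d^2$. Constants do not depend on $d$. Uniformly over these sizes,

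$$k\exp\{-(1+C\sqrt d)\ell^2/2\}\to\infty. \tag{13}$$

By lemmas 1 and 4 and facts (i) and (iii), it suffices to show that $P(u\ge0\mid\omega)\to0$ uniformly over the regular states outside a set of measure $o(|I|)$.

In lemma 2(a), put $V=\sqrt Q-(\mathbf1^{\mathrm T}\gamma+\gamma_0\Lambda)/\sqrt\kappa$. Then $u_j\ge0$ exactly when $\gamma_j\ge-z_j$, where

$$z_j=V/\sqrt\kappa+\eta_j(V\Lambda/\sqrt\kappa+\gamma_0).$$

With conditional probability tending to 1, $V=\sqrt n\{1+o(1)\}$ and $|\gamma_0|\le\log n$. We shall find a set $T\subset S$ and a number $z$, both determined by $\omega$, such that $z_j\le z$ for all $j\in T$ on this event and $|T|\bar\Phi(z)\to\infty$. Independence of the $\gamma_j$ then gives

$$P(u\ge0\mid\omega)\le o(1)+\{1-\bar\Phi(z)\}^{|T|}\to0.$$

*Case 1: $b\le d$.* By (9), $\|\eta\|^2=1/c-1=O(d)$. Let $T$ contain those $j\in S$ with $\eta_j^2\le2\|\eta\|^2/k$, so that $|T|\ge k/2$. Since $|\Lambda|/\sqrt\kappa\le\|\eta\|$, we may take $z=(1+Cd)\ell$. Now apply (13).

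*Case 2: $b>d$.* Here $\Lambda^2/\kappa=b^2/(b^2+c)\ge b^2$. Thus $k/\kappa\le1-b^2$, and the coefficient of $\eta_j$ in $z_j$ is positive. We may take

$$T=\{j\in S:\eta_j\le d/\sqrt k\},\qquad z=(\sqrt{1-b^2}+2d)\ell.$$

By (13), it is enough to prove that, outside a set of measure $o(|I|)$,

$$|T|\ge k\exp\{-(b^2+C\sqrt d)\ell^2/2\}. \tag{14}$$

This holds if $|T|\ge dk$, so consider the states in one block with $|T|<dk$.

Every $j\in S\setminus T$ has $|\beta_j|>d\tau/\sqrt k$. At most $k+k/d^2$ indices have this property, by the definition of $\tau$. They therefore belong to the non-random set $U$ indexing the $\min(p,\lceil2k_1/d^2\rceil)$ largest of $|\beta_1|,\ldots,|\beta_p|$.

Discard the states in which more than $dk$ members of $U$ have $|g_j|>d\ell_1$. By lemma 5(b) and Markov's inequality, their measure is at most $|I|\exp(-d^2\ell_1^2/4)$. In every remaining state, at least $(1-2d)k$ indices $j\in S$ satisfy $|g_j|\le d\ell_1$. Call these indices *central*.

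The number $b$ is the average of $\sqrt k\,h_j/H$ over $S$. Each central term is at least $a-d$. The other terms contribute at least $-\sqrt{2d}$ to the average, by the Cauchy–Schwarz inequality. Hence $a\le b+C\sqrt d$.

Split the remaining states into $O(1/d)$ classes according to the value of $\theta=d\ell_1\{\lceil t/(d\ell_1)\rceil+2\}$. Then

$$t+2d\ell_1\le\theta\le(b+C\sqrt d)\ell.$$

In a non-empty class, put $N=k_1\exp(-\theta^2/2-C_1d\ell_1^2)$, where $C_1$ is a large constant. We have $N\ge1$ by (13), and $|T|>N$ implies (14). Let $A$ be the set of states in the class with $|T|\le N$.

For $\omega\in A$ and central $j$, apply the move of lemma 5(a) with parameter $-\theta$. It lowers $h_j$, so the result $\omega'$ is a lasso state, and

$$f'\ge f\exp(-\theta^2/2-Cd\ell_1^2),\qquad\sqrt n\,h_j'/H=t-g_j-\theta\{1+O(\delta)\}<0.$$

Thus $j\in T(\omega')$ and $|T(\omega')|\le N+1$, so each $\omega'$ arises from at most $N+1$ pairs $(\omega,j)$. Each $\omega$ has at least $k_1/4$ central indices. Lemma 3 now yields

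$$\tfrac14k_1\exp(-\theta^2/2-Cd\ell_1^2)\,\mu(A)\le5(N+1)|I|.$$

For large $C_1$ we obtain $\mu(A)\le|I|\exp(-d\ell_1^2)$. Summed over classes and blocks, all the exceptional sets have measure $o(|I|)$. This proves (14). ∎

## Appendix E: Proof of theorem 2

(a) Choose $k\sim n/(2\log p)$ such that $2(p-k)\bar\Phi\{\sqrt{(n-k)/k}\}\to1$. This is possible because a unit change in $k$ changes $(n-k)/k$ by $O(n/k^2)=o(1)$. Let $S=\{1,\ldots,k\}$, $s=\mathbf1$, $\lambda=1$ and $\sigma=k/n^{3/2}$. Let $\beta$ be supported on $S$, with entries so large that the candidate coefficients are all positive with probability tending to 1.

Put $z=1/\|w\|$. Then $kz^2\sim\chi^2_{n-k+1}$ and $\sqrt n/k\to0$, so

$$z^2=(n-k)/k+o_P(1),\qquad z^2\|r_0\|=1+o_P(1),\qquad\|r\|^{-2}=z^2-1+o_P(1).$$

Given $(X_S,\varepsilon)$, the other columns are independent, and $x_j^{\mathrm T}w$ is independent of $x_j^{\mathrm T}r_0$. Mills's ratio and the substitution $|x_j^{\mathrm T}w|=1+v/z^2$ show that the conditional probabilities satisfy, in probability,

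$$(p-k)P(|x_j^{\mathrm T}r|\ge1)\to\pi_1=e^{1/2},$$

$$(p-k)P(|x_j^{\mathrm T}r|<1<|x_j^{\mathrm T}w|)\to\pi_2=\int_0^\infty e^{-v}\bar\Phi(v)\,dv>0.$$

With probability tending to $e^{-\pi_1}(1-e^{-\pi_2})>0$, the first event occurs for no $j$ and the second for some $j$. The lasso then selects exactly $S$, and condition (4) fails.

(b) If $p\le n\log n$, the claim follows from theorem 1(a). Suppose that $p>n\log n$ and take $K=(1-\alpha)n/(2\log n)$, which is admissible.

When $\beta=0$, the value of $t$ for a candidate is independent of the unselected columns. Given $t$, the candidate is the lasso fit with probability at most $\exp\{-2(p-k)\bar\Phi(t)\}$. A union bound over $e^{O(n)}$ signed sets shows that, at each $\lambda$, we may assume $p\bar\Phi(t)\le Cn$ at a cost of $e^{-n}$ in probability. Then $t\to\infty$ and $pe^{-t^2/2}\le Cn\sqrt{\log p}$.

In a regular state $h_S<0$, so $b<0$, $c\ge1-\delta$ and $m_j\ge1$. Restrict $Q$ and $D$ as in Appendix C.1. By inequality (12), each selected variable violates condition (4) with conditional probability at most $e^{-(1-C\delta)\ell^2/2}$.

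For unselected $j$, equation (8) gives

$$P(x_j^{\mathrm T}w\ge1\mid\omega,D)\le\exp\{-1/(2D)-t(t-\zeta_j)\},$$

and $1/D\ge(1-C\delta)\ell^2$. By equation (7), given the other coordinates of the state, $\zeta_j$ is standard normal truncated to $(-t,t)$. It affects neither $\lambda$ nor regularity. The mean of $e^{-t(t-\zeta_j)}$ is therefore at most $e^{-t^2/2}$. The event $x_j^{\mathrm T}w\le-1$ is symmetric.

Summing over $j$ and using lemma 4 and facts (i)–(iii), the failure probability is at most

$$o(1)+Cn\sqrt{\log p}\;n^{-(1-C\delta)/(1-\alpha)}.$$

This tends to 0 when $C\delta<\alpha$. ∎

## Appendix F: Proofs of theorem 3 and corollary 2

### F.1. Proof of theorem 3

Take $K=1+(1-\alpha)n/\{2\log(n^4p)\}$. Call a segment *bad* if condition (4) fails on it. No variable is dropped at the lower end of a segment with $u\ge0$. By lemma 1, it is therefore enough to exclude bad segments of size at most $K-1$.

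At the upper end of such a segment, either one of its coefficients vanishes or a variable $i$ has just been dropped. In the second case the preceding segment has $u_i<0$ and is also bad. By facts (i) and (ii), it suffices to show that $P(\mathcal B)\to0$, where $\mathcal B$ is the following event: $\mathcal E$ holds, and some bad segment with $k_0<k\le K$ has an end point $\lambda^*>0$ at which one of its coefficients, indexed by $i$, vanishes.

*Step 1: locating $\lambda^*$.* In this step, compute $\tau$, $r_0$ and $w$ for the set $S\setminus\{i\}$. Then

$$\frac{\lambda^*}\tau=\frac{s_ix_i^{\mathrm T}r_0/\tau}{1-s_ix_i^{\mathrm T}w}.$$

For fixed $(S,s,i)$, the numerator has the law of $\{(1+v)Q_1-(1-v)Q_2\}/2$, where $|v|\le1$ and $Q_1,Q_2$ are independent $\chi^2_{n-k+1}$ variables. Its density is at most 1. The denominator has density at most $E\|w\|^{-1}\le\sqrt n$. On $\mathcal E$, both are $O(n)$ in absolute value. A union bound over $e^{O(n)}$ triples shows that, outside an event of probability $o(1)$, every such $\lambda^*$ has $|\log(\lambda^*/\tau)|\le Cn$.

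Order the variables so that $|\beta_1|\ge\cdots\ge|\beta_p|$, and let $l\le K$ be the first index outside $S\setminus\{i\}$. Then

$$\tau^2\le\sigma^2+\sum_{j\ge l}\beta_j^2\le K\tau^2.$$

Hence $\lambda^*$ lies in the interior of a non-random union of $O(n^2/\delta)$ windows of length $\delta$.

*Step 2: counting end points.* In a window with right end point $\lambda_0$, put $\psi_i=t(s_i\beta_i-h_i)/\lambda_0$. On $\mathcal E$ we have $t|u_i|\le C_0^3/\sqrt n$. Along the segment near $\lambda^*$, it follows that

$$0\le\psi_i\le C_0^3n^{-1/2}|\log(\lambda/\lambda^*)|.$$

Let $F(\omega)$ be the conditional probability that condition (4) fails. Fatou's lemma gives

$$P(\mathcal B)\le o(1)+\liminf_{v\downarrow0}\frac C{v\sqrt n}\sum_I\int_{\lambda\in I}\sum_{i\in S}\mathbf 1\{\psi_i\le v\}\,F\,d\mu, \tag{15}$$

where the integrals are restricted to $k_0<k\le K$ and $a,\rho\le C_0$.

*Step 3: moving away from the boundary.* For $0\le x\le n^{-3/2}$, obtain $\omega_x$ from $\omega$ by lowering $h_i$ by $x\lambda_0/t$. This is a lasso state, in which $\psi_i$ has increased by $x$.

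Both $R$ and $H$ change by factors $1+O(1/n)$, so $f/J$ changes by a bounded factor. The mean square of an affine function over an interval is at least a quarter of its square at an end point. The average of $J(\omega_x)$ over $x$ is therefore at least $J(\omega)/4$.

The move leaves $a$ unchanged, changes $b$, $c$ and $\rho$ by $O(1/n)$, and changes every $g_j$ by $O(n^{-1/2})$. If $\omega_x$ is regular, lemma 6 applies to $\omega$ and gives $F(\omega)\le C\Psi(\omega_x)$. If it is not regular, this inequality holds because $\Psi(\omega_x)=1$. Thus

$$F(\omega)f(\omega)\le Cn^{3/2}\int_0^{n^{-3/2}}\Psi(\omega_x)f(\omega_x)\,dx.$$

For given $\omega_x$ and $i$, the constraint $0\le\psi_i(\omega)\le v$ confines $x$ to an interval of length $v$. By Fubini's theorem, each integral in (15) is at most $Cvn^{3/2}K\int\Psi\,d\mu$. The last integral is over states with $k_0<k\le K$ and $a\le C_0$, in $I$ and the window immediately below it. Inequality (10) now yields

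$$P(\mathcal B)\le o(1)+Cn^4\Big[\delta^{-1}e^{-\nu n}+p\exp\Big\{-\frac{(1-C\delta)n}{2K}\Big\}\Big].$$

This tends to 0 when $C\delta<\alpha$. ∎

### F.2. Proof of corollary 2

Put $k_*=\lfloor n/(20\log p)\rfloor$. Since $n^4p\le p^5$, theorem 3 covers all models of size at most $k_*$. Let $\beta$ have $s_0\le k_*$ non-zero entries, and fix $A'\in(1,A)$. With probability tending to 1, $\mathcal E$ holds with $K=2k_*$, and $\|X^{\mathrm T}\varepsilon\|_\infty\le\lambda/A'$ for every $\lambda$ in the stated range.

Suppose that the model size exceeds $k_*$ somewhere in this range. By lemma 1 it equals $k_*$ at some $\lambda$ in the range. At that point put $v=\beta-\hat\beta_{\mathrm L}$, so that $X^{\mathrm T}Xv=X^{\mathrm T}r-X^{\mathrm T}\varepsilon$. Off the support of $\beta$ we have $v_j(X^{\mathrm T}Xv)_j\le0$. Hence

$$\|Xv\|^2\le2\lambda\sqrt{s_0}\,\|v\|\le2C_0\lambda\sqrt{s_0/n}\,\|Xv\|.$$

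It follows that

$$k_*\lambda^2(1-1/A')^2\le\|X_{\mathrm L}^{\mathrm T}Xv\|^2\le C_0^2n\|Xv\|^2\le4C_0^4\lambda^2s_0.$$

This is impossible if $c_A$ is sufficiently small. ∎
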